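# A Short Convergence Proof for Predictor-Corrector Methods for General Mixed Quasi Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem of Noor and Memon for general mixed quasi variational inequalities. The theorem is false as printed, so we prove a corrected form. We keep its hypotheses on the operators and the bifunction, and its whole range $0<\rho<1/(2\alpha)$ of corrector steps. If a solution exists, the method is defined from every starting point, and the predictor step obeys an explicit bound, then $g(u_n)$ converges weakly to the image of a solution. The iterates $u_n$ converge in norm when the space is finite dimensional and $g^{-1}$ is continuous. One comparison inequality gives the descent estimate and also identifies the limit. Examples show that none of the corrections can simply be dropped.

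**2020 Mathematics Subject Classification:** 49J40, 90C33, 47J25.

**Key words:** Variational inequalities, Predictor-corrector method, Skew-symmetric bifunction, Convergence.

**Contents:** 1. Introduction. 2. Preliminaries. 2.1. Special Cases. 3. Main Results. References.

## 1. Introduction

Mixed quasi variational inequalities contain a nonsmooth term that depends on the unknown solution. Noor and Memon [10] used the auxiliary principle to construct a predictor-corrector method for them. Their Theorem 3.6 asserts convergence when the bifunction is skew-symmetric, the operator is $g$-partially relaxed strongly monotone with constant $\alpha$, the map $g$ is invertible, and $0<\rho<1/(2\alpha)$.

That statement cannot be proved literally. It puts no restriction on the predictor step $\beta$, assumes no continuity of $g^{-1}$, and claims norm convergence to a prescribed solution in any Hilbert space. Example 3.7 shows that each of these points needs correction. There are also two versions of the method in [10]: the corrector starts from the old iterate in Algorithm 3.1 there, but from the predicted point in all three of its stated special cases. We treat both versions, for every $0<\rho<1/(2\alpha)$. For the first we require $\beta\le 2\rho/(1+8\alpha\rho)$, which is exactly the range in which the key estimate of [10] is true. For the second we require $\beta<1/(2\alpha)$.

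After a change of variable, the second version consists of two forward-backward steps, so its weak convergence is essentially known; see [4] for the history. The textbook proof for forward-backward splitting [2, Theorem 26.14] relies on compositions of averaged maps and on the demiclosedness principle. The proof closest to ours is that of Svaiter [12], whose descent estimate is the one used below. To identify the limit, he uses enlargements of monotone operators, their weak-strong closedness, and the maximal monotonicity of a sum. The first version is of extragradient type [8]. For composite minimization, Nguyen, Pauwels, Richard and Suter [9, Lemma 7] analyze it by comparing the same two distances as our Lemma 3.4, with a different bound.

Our simplification is to apply one inequality, with a one-line proof, twice. Comparing a step with a solution gives descent. Comparing it with the step taken from a weak cluster point shows that this point is a solution. Opial's argument [11] then finishes the proof. No theory of averaged or maximal monotone operators is needed, nor any convexity or continuity of the bifunction. The convergence proof quotes only the weak sequential compactness of closed balls.

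## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is an operator, $g:H\to H$ is a bijection, and $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$. The general mixed quasi variational inequality asks for $u\in H$ with

$$\langle Tu,g(v)-g(u)\rangle+\varphi(g(v),g(u))-\varphi(g(u),g(u))\ge0\quad\text{for all }v\in H.\tag{2.1}$$

In every inequality of this kind, the subtracted value of $\varphi$ is required to be finite.

Put $A=T\circ g^{-1}$, and let $By$ be the subdifferential of $\varphi(\cdot,y)$ at $y$:

$$By=\{q\in H:\ \varphi(v,y)-\varphi(y,y)\ge\langle q,v-y\rangle\text{ for all }v\in H\},$$

with $By=\emptyset$ if $\varphi(y,y)=+\infty$. Then $u$ solves (2.1) exactly when $g(u)$ belongs to

$$S=\{p\in H:\ 0\in Ap+Bp\}.$$

### 2.1. Special Cases

The choice $g=I$ gives the mixed quasi variational inequality. The choice $\varphi(v,y)=f(v)$, with $f$ proper, convex and lower semicontinuous, gives the general mixed variational inequality, and $B=\partial f$. If $\varphi(v,y)=\langle My,v\rangle$ for a monotone map $M$, then $B=M$.

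The hypotheses of [10] are as follows.

**Definition 2.1.** The operator $T$ is *$g$-partially relaxed strongly monotone* with constant $\alpha>0$ if

$$\langle Tu-Tv,g(z)-g(v)\rangle\ge-\alpha\|g(u)-g(z)\|^2\quad\text{for all }u,v,z\in H.$$

With $x=g(u)$, $x'=g(v)$ and $h=g(z)-g(v)$, this reads

$$\langle Ax-Ax',h\rangle\ge-\alpha\|x-x'-h\|^2\quad\text{for all }x,x',h\in H.\tag{2.2}$$

**Definition 2.2.** The bifunction $\varphi$ is *skew-symmetric* if

$$\varphi(y',y)+\varphi(y,y')\le\varphi(y,y)+\varphi(y',y')\quad\text{for all }y,y'\in H.$$

This condition, familiar from the work of Antipin [1], makes $B$ monotone. Indeed, take $v=y'$ in the definition of $q\in By$ and $v=y$ in that of $q'\in By'$, and add. The result is

$$\langle q-q',y-y'\rangle\ge0.\tag{2.3}$$

**Remark 2.3.** The difference between the two sides of (2.2) is smallest at $h=x-x'-(Ax-Ax')/(2\alpha)$. Hence (2.2) is equivalent to the cocoercivity condition

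$$\langle Ax-Ax',x-x'\rangle\ge\frac1{4\alpha}\|Ax-Ax'\|^2.$$

For cocoercive operators, (2.2) is the transportation formula of Monteiro and Svaiter [12, Lemma 2.8]. Our proof uses (2.2) directly.

## 3. Main Results

In this section, we state the two versions of the method and prove their convergence together. Fix $\beta,\rho>0$.

**Algorithm 3.1.** Starting from $u_0\in H$, find successively $w_n$ and $u_{n+1}$ such that, for all $v\in H$,

$$\langle\beta Tu_n+g(w_n)-g(u_n),\,g(v)-g(w_n)\rangle+\beta\varphi(g(v),g(w_n))-\beta\varphi(g(w_n),g(w_n))\ge0$$

and

$$\langle\rho Tw_n+g(u_{n+1})-c_n,\,g(v)-g(u_{n+1})\rangle+\rho\varphi(g(v),g(u_{n+1}))-\rho\varphi(g(u_{n+1}),g(u_{n+1}))\ge0,$$

where $c_n=g(u_n)$.

**Algorithm 3.2.** Proceed in the same way with $c_n=g(w_n)$.

The first is Algorithm 3.1 of [10] as printed. The second is the form taken by Algorithms 3.2–3.4 of [10]. With $x_n=g(u_n)$ and $y_n=g(w_n)$, both become

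$$\frac{x_n-y_n}{\beta}\in Ax_n+By_n,\qquad\frac{c_n-x_{n+1}}{\rho}\in Ay_n+Bx_{n+1}.\tag{3.1}$$

We call an algorithm *well defined* if its steps can be solved from every starting point, as is tacitly supposed in [10]. This holds, for example, in the convex case $\varphi(v,y)=f(v)$ of Section 2.1, where each step evaluates a proximal map.

The comparison inequality is the following.

**Lemma 3.3.** *Assume (2.2) and (2.3). If $r\in Ax+By$ and $r'\in Ax'+By'$, then*

$$\langle r-r',y-y'\rangle\ge-\alpha\|(x-y)-(x'-y')\|^2.$$

*Proof.* By (2.3), the left side is at least $\langle Ax-Ax',y-y'\rangle$. Apply (2.2) with $h=y-y'$. ∎

For two forward-backward steps with the same step size, this is a form of the known averagedness estimate in [5, 6]. The next lemma is needed only for Algorithm 3.1.

**Lemma 3.4.** *Assume (2.2), (2.3), $\rho<1/(2\alpha)$ and $\beta\le2\rho/(1+8\alpha\rho)$. Then Algorithm 3.1 satisfies $\|x_{n+1}-y_n\|\le\|x_{n+1}-x_n\|$.*

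*Proof.* Put $a=x_n-y_n$, $b=y_n-x_{n+1}$ and $\delta=\rho/\beta-4\alpha\rho$. The bound on $\beta$ says that $\delta\ge\frac12$. Apply (2.3) to the two inclusions in (3.1), and then (2.2) with $h=2b$:

$$
\begin{aligned}
\Big(\frac\rho\beta-1\Big)\langle a,b\rangle-\|b\|^2
&\ge\rho\langle Ax_n-Ay_n,b\rangle\\
&\ge-\frac{\alpha\rho}2\|a-2b\|^2
=4\alpha\rho\langle a,b\rangle-\frac{\alpha\rho}2\|a+2b\|^2.
\end{aligned}
$$

Replace $\alpha\rho/2$ in the last term by the larger number $\frac14$, and expand the square. What remains is $\delta\langle a,b\rangle\ge-\frac14\|a\|^2$. Since $\delta\ge\frac12$, we get $\|a\|^2+2\langle a,b\rangle\ge0$, that is, $\|b\|\le\|a+b\|$. ∎

**Theorem 3.5.** *Let $g$ be invertible, let $\varphi$ be skew-symmetric, and let $T$ be $g$-partially relaxed strongly monotone with constant $\alpha$. Suppose that (2.1) has a solution and that $0<\rho<1/(2\alpha)$. Let $\{u_n\}$ be generated by one of the following, assumed well defined:*

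- *Algorithm 3.1 with $0<\beta\le2\rho/(1+8\alpha\rho)$;*
- *Algorithm 3.2 with $0<\beta<1/(2\alpha)$.*

*Then $g(u_n)$ converges weakly to $g(\hat u)$ for some solution $\hat u$ of (2.1).*

*The convergence is in norm if $\{g(u_n)\}$ has a norm cluster point, in particular if $\dim H<\infty$. If, in addition, $g^{-1}$ is continuous, then $u_n\to\hat u$.*

*Proof.* **Descent.** Let $p\in S$, and consider any step $(c-y)/\lambda\in Ax+By$ with $\lambda>0$. Lemma 3.3, with $x'=y'=p$ and $r'=0$, gives $\langle c-y,y-p\rangle\ge-\alpha\lambda\|x-y\|^2$. Equivalently,

$$\|y-p\|^2\le\|c-p\|^2-\|c-y\|^2+2\alpha\lambda\|x-y\|^2.\tag{3.2}$$

For Algorithm 3.2, apply (3.2) to both steps in (3.1):

$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2\le\|x_n-p\|^2-(1-2\alpha\beta)\|x_n-y_n\|^2.$$

For Algorithm 3.1, apply (3.2) to the corrector and use Lemma 3.4:

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-2\alpha\rho)\|x_{n+1}-x_n\|^2.\tag{3.3}$$

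That lemma also gives $\|x_n-y_n\|\le2\|x_{n+1}-x_n\|$. Thus, in both cases, $\|x_n-p\|$ is nonincreasing for every $p\in S$, and $d_n:=x_n-y_n\to0$. In particular, $\{x_n\}$ is bounded.

**Cluster points.** Let $x$ be a weak cluster point of $\{x_n\}$. Take one predictor step from $x$, obtaining $y$ and $d=x-y$ with $d/\beta\in Ax+By$. By Lemma 3.3,

$$\langle d_n-d,\,y_n-y\rangle\ge-\alpha\beta\|d_n-d\|^2.$$

Here $d_n-d\to-d$ in norm, and $y_n-y\rightharpoonup d$ along a subsequence. Hence $\|d\|^2\le\alpha\beta\|d\|^2$. Since $\alpha\beta<1$ in both cases, $d=0$. Thus $y=x$ and $x\in S$.

**Convergence.** If $x$ and $x'$ are weak cluster points, both lie in $S$, so

$$2\langle x_n,x-x'\rangle=\|x_n-x'\|^2-\|x_n-x\|^2+\|x\|^2-\|x'\|^2$$

converges. Taking its limit along the two subsequences gives $\langle x,x-x'\rangle=\langle x',x-x'\rangle$, so $x=x'$. Therefore $x_n\rightharpoonup x$, and $\hat u=g^{-1}(x)$ solves (2.1).

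Any norm cluster point must equal $x$. If there is one, the nonincreasing sequence $\|x_n-x\|$ tends to zero. Continuity of $g^{-1}$ then gives $u_n\to\hat u$. ∎

**Remark 3.6.** If (2.1) has exactly one solution $\bar u$, then $\hat u=\bar u$, the limit named in [10]. If $\dim H<\infty$ and $\varphi$ is finite and continuous, it suffices that the one sequence under consideration exists. Indeed, $A$ is Lipschitz by Remark 2.3, so $x\in S$ follows by passing to the limit in the predictor inequality.

The remaining examples are not used in the proof. They account for the differences between Theorem 3.5 and [10, Theorem 3.6].

**Example 3.7.** We take $g=I$ except in (iii).

(i) *The limit cannot be prescribed.* If $T=0$ and $\varphi=0$, every point is a solution and every sequence of iterates is constant.

(ii) *A bound on $\beta$ is needed.* Let $H=\mathbb R$, $Tu=4u$ and $\varphi=0$. Then (2.2) holds with $\alpha=1$, since $4th\ge-(t-h)^2$. Algorithm 3.1 gives

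$$u_{n+1}=\big(1-4\rho(1-4\beta)\big)u_n.$$

For $\rho=\beta=\frac38$ the factor is $\frac74$, and the iterates diverge unless $u_0=0$. These values even satisfy the condition $\beta<\frac12$ mentioned in [10, (3.15)]. For Algorithm 3.2 the factor is $(1-4\rho)(1-4\beta)$. For any $\beta>1/(2\alpha)$, its modulus exceeds $1$ when $\rho$ is small.

(iii) *Invertibility of $g$ is not enough for $u_n\to\hat u$.* Let $g:\mathbb R\to\mathbb R$ exchange $0$ and $1$ and fix all other points. Take $T=4g$, $\varphi=0$, $\alpha=1$, $\rho=\beta=\frac18$ and $u_0=\frac12$. Both algorithms give $u_n\to0$, but the only solution is $1$.

(iv) *Norm convergence can fail in infinite dimensions.* There are a proper, convex, lower semicontinuous function $f$ on $\ell^2$ and a point $u_0$ such that $\operatorname{prox}_f^{\,n}u_0$ converges weakly, but not in norm, to a minimizer of $f$; see [7, 3]. Take $T=0$, $\varphi(v,y)=f(v)$, $\alpha=\frac18$ and $\rho=\beta=1$. Algorithm 3.1 generates this sequence, and Algorithm 3.2 generates its even terms. The distance to the weak limit is nonincreasing, so neither converges in norm.

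(v) *The existence of one sequence of iterates is not enough.* Let $H=\mathbb R$, $T=0$ and $\varphi(v,y)=f(v)$, where $f(0)=1$ and $f(v)=\frac12\max\{v,0\}^2$ for $v\ne0$. The solutions are the negative numbers. With $\alpha=\frac18$ and $\rho=\beta=u_0=1$, both algorithms give $y_n=x_n/2$ and $x_{n+1}=c_n/2$. The limit $0$ is not a solution.

**Example 3.8.** Inequality (3.3) is the assertion of [10, Lemma 3.5]. We show that it can fail whenever $\beta>2\rho/(1+8\alpha\rho)$, that is, whenever $\delta=\rho/\beta-4\alpha\rho<\frac12$.

In this example, subscripts denote coordinates in $H=\mathbb R^2$. For $\varepsilon>0$, let

$$g=I,\qquad Tx=(4\alpha x_1,0),\qquad\varphi(v,y)=\varepsilon(y_2v_1-y_1v_2).$$

Then (2.2) holds, $\varphi$ is skew-symmetric, $By=\varepsilon(y_2,-y_1)$, and $0\in S$. Algorithm 3.1 is well defined, since $I+\lambda B$ is invertible for all $\lambda>0$. Start from $x=(\xi,\eta/\varepsilon)$, where

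$$\xi=-\frac{1+\delta}{1-\delta},\qquad\eta=\frac{(1-4\alpha\beta)\xi-1}{\beta}.$$

By (3.1), the predicted point $y$ and the next iterate $z$ satisfy

$$(1+\beta^2\varepsilon^2)y_1=1,\qquad(1+\rho^2\varepsilon^2)z_1=\xi-4\alpha\rho y_1-\rho\eta,\qquad z_2-x_2=\rho\varepsilon z_1.$$

As $\varepsilon\to0$, we get $y_1\to1$, $z_1\to-1$ and $z-x\to(2\delta/(1-\delta),0)$. Also $\langle x-z,z\rangle=\rho\langle Ty+Bz,z\rangle=4\alpha\rho y_1z_1$. Consequently,

$$\|x\|^2-\|z\|^2-(1-2\alpha\rho)\|z-x\|^2=2\alpha\rho\big(\|z-x\|^2+4y_1z_1\big)\longrightarrow\frac{8\alpha\rho(2\delta-1)}{(1-\delta)^2}<0,$$

and (3.3) fails for small $\varepsilon$.

Thus, for $0<\rho<1/(2\alpha)$, Theorem 3.5 covers every $\beta$ for which the estimate underlying [10] holds in general. We do not claim that this is the largest range in which Algorithm 3.1 converges.
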